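# The Oracle Complexity of Weak Quasi Efficiency for Uniformly Continuous Quasiconvex Fractional Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

We estimate the number of oracle calls needed to come within distance $\delta$ of an exact weak quasi-efficient solution, no worse than the starting point, of a multiobjective fractional problem. The feasible set is known, closed and convex. The ratios, divided by their tolerances, are quasiconvex with a given concave modulus of continuity $\omega$, and one of them has initial gap at most $\Delta$. Put $W(\delta)=\sup_{\delta\le h\le\Delta}\frac{h}{\omega^{-1}(h)}\log\frac{eh}{\delta}$, and assume that $\omega^{-1}(\Delta)/\Delta$ and $\delta/\Delta$ are small enough. In a $q$-uniformly convex Banach space, $C\,W(\delta/C)^q$ calls suffice. In an infinite-dimensional Hilbert space ($q=2$) and in $L_r[0,1]$ ($1<r<\infty$, $q=\max\{2,r\}$), even randomized methods need $c\,W(C\delta)^q$ calls. A finite bound for deterministic methods exists if and only if the space is superreflexive.

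*Keywords:* Multiobjective fractional problem, weak quasi-efficient solution, Ekeland's principle, quasiconvex function, oracle complexity, superreflexive space.

*2010 Mathematics Subject Classification:* 90C29, 90C32, 90C60, 46B20.

## 1. Introduction

Weak quasi-efficient solutions are the multiobjective counterpart of the points provided by Ekeland's variational principle [7]. Golestani et al. [9] obtained Kuhn-Tucker conditions for them in terms of Clarke subdifferentials. Luu and Linh [17] studied them for fractional problems in Banach spaces, using the convexificators of Jeyakumar and Luc [11]. Their aim was to treat pseudoconvex data that are continuous but need not be Lipschitz. Their motivation was that an algorithm has to stop after finitely many steps. Optimality conditions, however, do not say whether an algorithm can get close to such a solution, or at what cost.

The known answers concern one objective in a Euclidean space, with tolerance $\alpha$ and distance $\delta$. Davis and Drusvyatskiy [6] used the recursive regularization of Allen-Zhu [1] to come within $\delta$ of an $\alpha$-stationary point of an $L$-Lipschitz convex function. On a set of diameter $R$ they need $O((L^2/\alpha^2+R^2/\delta^2)\log^3(R/\delta))$ stochastic subgradients. Foster et al. [8] studied the smooth stochastic case. Kornowski and Shamir [15] gave lower bounds of order $\alpha^{-2}$ and $\sqrt{\log(1/\delta)}$ for convex functions. They also showed [14] that general Lipschitz functions admit no dimension-free bound. For that class one turns to the weaker notion of Goldstein stationarity, see Kornowski [13]. For quasiconvex and fractional problems, subgradient methods were analysed by Nesterov [19], Kiwiel [12], and Prangprakhon and Nimana [21]. We know of no dimension-free estimate for the distance to an Ekeland point of a general quasiconvex function. Regularization is not available there, since adding a multiple of the norm destroys quasiconvexity.

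This paper answers the question for uniformly continuous quasiconvex ratios on a known closed convex set. Let $\omega$ be a concave modulus of continuity and $\Delta$ a bound on the initial gap, both measured in units of the tolerances. Set
$$\kappa(h):=\frac{h}{\omega^{-1}(h)},\qquad W(\delta):=\sup_{\delta\le h\le\Delta}\kappa(h)\log\frac{eh}{\delta}.\tag{1}$$
Suppose that $\kappa(\Delta)$ is large enough and $\delta/\Delta$ is small enough. We show that, in infinite-dimensional Hilbert spaces and in $L_r$, the number $N$ of calls needed to come within $\delta$ of a weak quasi-efficient solution no worse than the starting point satisfies
$$c\,W(C\delta)^q\le N\le C\,W(\delta/C)^q,$$
where $q$ is the exponent of uniform convexity. This holds for every $\omega$, and the constants depend only on the space. The solutions approached are global ones. The upper bound holds, for some $q$, in every superreflexive space. In every other Banach space no deterministic method has a finite bound.

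Several of our tools are classical. Projecting onto accumulated cuts is the idea of level methods [16]. Querying between an outer and an inner point is the in-out technique of [3]. Our bisection, which loses a little slope at each step, is in the spirit of the trapping method of [4]. The lower bounds use resisting oracles [18] and chain functions [5]. A link between uniform convexity and online learning was established in [22].

Section 2 describes the problem and the oracle. The upper bound is proved in Section 3 and the matching lower bound in Section 4. Section 5 characterizes superreflexive spaces.

## 2. Preliminaries

Let $X$ be a real Banach space with dual $X^*$. We write $B(x,r)$ for closed balls, $\mathbb B:=B(0,1)$, and $t_+:=\max\{t,0\}$. Consider the problem
$$\text{(MFP)}\qquad \min\ \phi(x):=\Big(\frac{f_1(x)}{g_1(x)},\dots,\frac{f_p(x)}{g_p(x)}\Big)\quad\text{subject to } x\in M,$$
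where $g_i>0$. The set $M$ may be described by equality, inequality and set constraints, which we regard as known.

Fix $\alpha\in\mathbb R^p_{++}$. A point $\overline x\in M$ is a *weak $\alpha$-quasi-efficient solution* if no $x\in M$ satisfies
$$\phi_i(x)<\phi_i(\overline x)-\alpha_i\|x-\overline x\|\qquad(i=1,\dots,p).$$
It is a *local* one if no such $x$ lies in some neighborhood of $\overline x$. We prescribe $\alpha$ in advance, since otherwise every feasible point of a Lipschitz problem would qualify.

Let $\Delta>0$, and let $\omega$ be a concave increasing bijection of $[0,\infty)$. Every uniformly continuous function on a convex set has such a modulus. The function $\kappa$ in (1) is nonincreasing. We call a problem *admissible* if the following assumptions hold.

**(A1)** $M$ is closed and convex, $x_0\in M$, and $\phi$ is defined on an open convex set $\Omega\supset M+\omega^{-1}(\Delta)\mathbb B$.

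**(A2)** $|\phi_i(x)-\phi_i(y)|\le\alpha_i\,\omega(\|x-y\|)$ for all $x,y\in\Omega$ and all $i$.

**(A3)** $\phi_s(x_0)-\inf_M\phi_s\le\alpha_s\Delta$ for at least one $s$.

**(A4)** Called at $y\in M$, an oracle returns $\phi(y)$ and $\zeta_1(y),\dots,\zeta_p(y)\in X^*$ such that
$$x\in\Omega,\quad \phi_i(x)<\phi_i(y)\ \Longrightarrow\ \langle\zeta_i(y),x-y\rangle<0 .$$

**Remark 2.1.** If $f_i-\phi_i(y)g_i$ is asymptotic pseudoconvex at $y$ on $\Omega$ in the sense of [17, Definition 5.1], any element of its convexificator at $y$ can serve as $\zeta_i(y)$. The convexificators need not be bounded or upper semicontinuous. More generally, $\zeta_i(y)$ exists for every continuous quasiconvex $\phi_i$, by separating $y$ from the open convex set $\{\phi_i<\phi_i(y)\}$.

These classes are not stable under addition, contrary to [17, Remark 5.2]. For the ratio $\phi(x)=-x/(1-x)$, the function $\phi(x)+2|x|$ takes the values $0,\frac16,-\frac32$ at $0,\frac14,\frac34$, so it is not quasiconvex.

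**Definition 2.2.** A point $x\in M$ is a *$\delta$-approximation* if $\|x-\overline x\|\le\delta$ for some weak $\alpha$-quasi-efficient solution $\overline x$ with $\phi_i(\overline x)\le\phi_i(x_0)$ for all $i$.

A *method* knows $M,x_0,\alpha,\omega,\Delta,\delta$. It chooses each query, and its output, from the earlier replies. A randomized method depends measurably on these replies and on a random seed. Only oracle calls are counted. We denote by $N_X(\delta)$ the least number of calls with which a deterministic method finds a $\delta$-approximation for every admissible problem in $X$.

Let $q\ge2$ and $q':=q/(q-1)$. The space $X$ is *$q$-uniformly convex* with constant $K$ if
$$\tfrac12\big(\|x+y\|^q+\|x-y\|^q\big)\ge\|x\|^q+K^{-q}\|y\|^q\qquad(x,y\in X).\tag{2}$$
Hilbert spaces have this property with $q=2$, and $L_r$, $1<r<\infty$, has it with $q=\max\{2,r\}$, see [2]. In such a space every nonempty closed convex set $Q$ has a unique point $z$ nearest to a given $x$. For $z'\in Q$, apply (2) to $\frac{z+z'}2-x$ and $\frac{z'-z}2$. This gives
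$$\|z'-x\|^q\ge\|z-x\|^q+c_0\|z'-z\|^q,\qquad c_0:=2(2K)^{-q}.\tag{3}$$

We use Ekeland's principle [7] in the following form. If $F$ is continuous and bounded below on the closed set $M$, $x\in M$ and $a>0$, then some $\overline x\in M$ satisfies
$$F(\overline x)+a\|\overline x-x\|\le F(x),\qquad F(z)\ge F(\overline x)-a\|z-\overline x\|\quad(z\in M).\tag{4}$$

## 3. Upper complexity bound

**Theorem 3.1.** *Let $X$ be $q$-uniformly convex with constant $K$. Assume that $\kappa(\Delta)\ge1$ and $0<\delta\le\Delta$. Then*
$$N_X(\delta)\le C\,W(\delta/640)^q,$$
*where $C$ depends only on $q$ and $K$.*

In this section $C$ denotes constants depending only on $q$ and $K$. After a first call at $x_0$ we put
$$F(x):=40\max_i\frac{\phi_i(x)-\phi_i(x_0)}{\alpha_i},\qquad \mu(h):=\omega^{-1}(h/40).$$
Then $F(x_0)=0$ and $F\ge-40\Delta$ on $M$. Suppose that $F(\overline x)\le0$ and that the second inequality in (4) holds with some $a\le40$. Then $\overline x$ is weak $\alpha$-quasi-efficient and $\phi_i(\overline x)\le\phi_i(x_0)$ for all $i$.

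For $y\in M$, choose an index $i$ attaining the maximum in $F(y)$. Set $\xi(y):=\zeta_i(y)/\|\zeta_i(y)\|$, or $\xi(y):=0$ if $\zeta_i(y)=0$. For $0<h\le40\Delta$ we have
$$v\in M,\quad F(v)\le F(y)-h\ \Longrightarrow\ \langle\xi(y),y-v\rangle\ge\mu(h).\tag{5}$$
Indeed, $\phi_i(v)\le\phi_i(y)-\alpha_ih/40$. By (A1) and (A2), $\phi_i(v+u)<\phi_i(y)$ whenever $\|u\|<\mu(h)$. Now apply (A4) and take the supremum over $u$.

We need two search procedures. The first allows an error in the level.

**Lemma 3.2.** *Let $x\in M$, $\rho>0$, $t\in\mathbb R$ and $0<h\le40\Delta$. With at most $1+c_0^{-1}(\rho/\mu(h))^q$ calls, one can either find $y\in M\cap B(x,\rho)$ with $F(y)\le t$, or establish that $F>t-h$ on $M\cap B(x,\rho)$.*

*Proof.* Start with $Q=M$. As long as $Q$ meets $B(x,\rho)$, query the point $y$ of $Q$ nearest to $x$. If $F(y)\le t$, stop. Otherwise intersect $Q$ with $\{z:\langle\xi(y),y-z\rangle\ge\mu(h)\}$.

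By (5), $Q$ always contains $\{z\in M:F(z)\le t-h\}$. So the second alternative holds once $Q$ misses the ball. Consecutive queries are at least $\mu(h)$ apart. By (3), the quantity $\|y-x\|^q\le\rho^q$ therefore grows by at least $c_0\mu(h)^q$ from each query to the next. □

The second procedure needs a point $v$ well below the level, and it allows an error only in the radius. The modulus $\omega$ enters through the single number $\mu(h)$, however small this error is.

**Lemma 3.3.** *Let $x,v\in M$ be known points with $\|v-x\|\le L$ and $F(v)\le t-h$, where $0<h\le40\Delta$ and $m:=\mu(h)\le L$. Let $0<d\le\rho\le L$. With at most $C(L/m)^q(\rho/d)^{q-1}$ calls, one can either find $y\in M\cap B(x,\rho+d)$ with $F(y)\le t$, or establish that $F>t$ on $M\cap B(x,\rho)$.*

*Proof.* Let $Z:=\{u\in M:F(u)\le t\}$. We maintain a closed convex set $Q$ with $Z\subset Q\subset M$ and a number $\lambda\in(0,1]$. Initially $Q=M$ and $\lambda=\rho/L$.

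Let $z$ be the point of $Q$ nearest to $x$. If $\|z-x\|>\rho$, stop with the second alternative. Otherwise query $y:=(1-\lambda)z+\lambda v$, which satisfies $\|y-x\|\le\|z-x\|+\lambda L$. Proceed as follows, and repeat.

- If $F(y)\le t$ and $\lambda L\le d$, return $y$.
- If $F(y)\le t$ and $\lambda L>d$, halve $\lambda$ and keep $Q$.
- If $F(y)>t$, intersect $Q$ with $\{u:\langle\xi(y),u-y\rangle\le0\}$. This half-space contains $Z$ by (5).

In the third case, (5) gives $(1-\lambda)\langle\xi(y),z-v\rangle\ge m$. Hence $\langle\xi(y),z-y\rangle=\lambda\langle\xi(y),z-v\rangle\ge\lambda m$. The next nearest point is thus at least $\lambda m$ away from $z$. By (3), $\|z-x\|^q$ grows by at least $c_0(\lambda m)^q$.

Put $\rho_*:=\min\{\rho,\operatorname{dist}(x,Z)\}$, and consider the queries made with $\lambda L=2^{-j}\rho$. At each of them,
$$\rho_*-2\lambda L\le\|z-x\|\le\rho_* .$$
The left inequality is trivial for $j=0$. For $j\ge1$ it holds because a point of $Z$ was found with the parameter $2\lambda$, and $\|z-x\|$ never decreases. So the number of these queries is at most
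$$1+\frac{2q\rho^{q-1}\lambda L}{c_0(\lambda m)^q}=1+\frac{2q}{c_0}\Big(\frac Lm\Big)^q2^{j(q-1)}.$$
Only indices with $2^j<2\rho/d$ occur. Summing over $j$ gives the bound. □

*Proof of Theorem 3.1.* The method has two stages.

**First stage.** For $x\in M$ let $T(x):=\{z\in M:F(z)+\|z-x\|\le F(x)\}$. Note that $T(y)\subset T(x)$ for $y\in T(x)$. We maintain a pair $(x,R)$ with
$$F(x)\le0,\qquad F\ge F(x)-R\ \text{ on }T(x).\tag{6}$$
In particular $T(x)\subset B(x,R)$. We start from $(x_0,40\Delta)$. If $R\le\delta$, then (4) with $a=1$ shows that $x$ is a $\delta$-approximation, and we stop. Otherwise we perform the following round.

(a) Apply Lemma 3.2 with $\rho=h=R/16$ and $t=F(x)-R/16$. If it returns a point $y$, then $y\in T(x)$, and we start a new round from $(y,15R/16)$. If not, then
$$F>F(x)-R/8\quad\text{on } M\cap B(x,R/16).\tag{7}$$

(b) In the latter case apply Lemma 3.2 with $\rho=R$, $h=R/4$ and $t=F(x)-R/4$. If no point is returned, then $F>F(x)-R/2$ on $T(x)$, and we start a new round from $(x,R/2)$. Otherwise we have a point $v\in M$ with
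$$\|v-x\|\le R,\qquad F(v)\le F(x)-R/4,\tag{8}$$
and we pass to the second stage.

**Second stage.** From now on $R$ and $v$ are fixed. Put $S:=\lceil\log_2(R/\delta)\rceil$, and let $\varepsilon$ be the power of $2$ with $\frac1{8S}<\varepsilon\le\frac1{4S}$. We maintain a quadruple $(x,r,b,\sigma)$, with $x\in M$, such that
$$F(x)\le b+\sigma r\le0,\tag{9}$$
$$F(z)\ge b-32\,(\|z-x\|-r)_+\qquad(z\in M),\tag{10}$$
$$F(v)\le b-R/8,\qquad\|v-x\|+r\le2R.\tag{11}$$

Initially $x$ is the last point of the first stage, $r=R/32$, $b=F(x)-R/8$ and $\sigma=4$. Then (9) is clear, and (11) follows from (8). If $\|z-x\|\le R/16$, then (10) follows from (7). If $\|z-x\|>R/16$, then (6) and the definition of $T(x)$ give
$$F(z)\ge F(x)-\max\{R,\|z-x\|\}\ge b-16\|z-x\|\ge b-32(\|z-x\|-r).$$

We perform $S$ steps. Each step at least halves $r$ and multiplies $\sigma$ by at most $1+2\varepsilon$. Hence $\sigma\le4e^{1/2}<8$ throughout.

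In one step, for each $d\in\{r/4,r/8,\dots,\varepsilon r\}$, we apply Lemma 3.3 with $L=2R$, $h=R/8$, radius $(r+d)/2$, radius error $d/2$, and level
$$t_d:=b+\sigma(r/2-d)\ge b .$$
Its hypotheses hold by (11) and because $\kappa(R/320)\ge\kappa(\Delta)\ge1$.

*Case 1: for some $d$ a point $y$ is returned.* Then $F(y)\le t_d$ and $\|y-x\|\le r/2+d$. We pass to $(y,r/2-d,b,\sigma)$. Conditions (9)–(11) persist, by the triangle inequality.

*Case 2: no point is returned.* Then, for every tested $d$,
$$F>t_d\quad\text{on } M\cap B\big(x,(r+d)/2\big).\tag{12}$$
We pass to $(x,r',b',\sigma'):=(x,\,r/2,\,t_{\varepsilon r},\,(1+2\varepsilon)\sigma)$. Since $b'+\sigma'r'=b+\sigma r$ and $b'\ge b$, conditions (9) and (11) persist. To verify (10), take $z\in M$ and put $s:=\|z-x\|-r/2$.

- If $s\le\varepsilon r/2$, then $F(z)>b'$ by (12).
- If $\varepsilon r/2<s\le r/8$, choose a tested $d$ with $d/4<s\le d/2$. Then $F(z)>t_d\ge b'-\sigma d\ge b'-32s$.
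- If $s>r/8$, then $32s-32(s-r/2)_+\ge4r\ge\sigma r/2\ge b'-b$. So the old inequality (10) gives $F(z)\ge b'-32s$.

After $S$ steps we have $r\le\delta$. By (9) and (10),
$$F(z)\ge F(x)-8\delta-32\|z-x\|\qquad(z\in M).$$
Take $\overline x$ from (4) with $a=40$. Then $40\|\overline x-x\|\le8\delta+32\|\overline x-x\|$, so $\|\overline x-x\|\le\delta$. Also $F(\overline x)\le F(x)\le0$. Thus $x$ is a $\delta$-approximation.

**Number of calls.** Write $W:=W(\delta/640)\ge 1$. For $\delta<R\le40\Delta$, definition (1) gives
$$1\le\kappa(R/640)\le\frac{W}{\log(eR/\delta)}.\tag{13}$$
A round of the first stage costs at most $C\kappa(R/640)^q$ calls. Number the rounds backwards by $j=0,1,\dots$. In round $j$ we have $R>(16/15)^j\delta$. So the first stage costs at most
$$CW^q\sum_{j\ge0}\Big(1+j\log\frac{16}{15}\Big)^{-q}\le CW^q .$$
A step of the second stage costs at most
$$C\kappa(R/320)^q\sum_d(r/d)^{q-1}\le C\kappa(R/640)^qS^{q-1}.$$
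There are $S\le C\log(eR/\delta)$ steps. By (13), the second stage also costs at most $CW^q$ calls. □

**Remark 3.4.** The proof explains why (1) is a supremum and not a sum over scales. Once the point $v$ has been found at scale $R$, the behavior of $\omega$ at finer scales no longer affects the cost.

## 4. Lower complexity bound

Assume in this section that there are $\beta>0$ and a sequence $(e_k)$ in $X^*$ such that
$$\beta\|w\|_{q'}\le\Big\|\sum_kw_ke_k\Big\|\le\|w\|_{q'}\tag{14}$$
for all finitely supported $w$. By duality, $\sum_k|\langle e_k,x\rangle|^q\le\|x\|^q$. In particular $\langle e_k,x\rangle\to0$ for every $x$.

**Theorem 4.1.** *Let (14) hold. There are $\kappa_0,c,C>0$, depending only on $q$ and $\beta$, with the following property. Let $\kappa(\Delta)\ge\kappa_0$ and $0<\delta\le\Delta/C$. Suppose that a randomized method makes at most $N$ calls and returns a $\delta$-approximation with probability at least $2/3$ for every admissible problem with $M=X$ and $x_0=0$. Then*
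$$N\ge c\,W(C\delta)^q .$$
*The same is true if local solutions $\overline x$ are accepted in Definition 2.2.*

The first lemma adapts a convex function to the modulus $\omega$.

**Lemma 4.2.** *Let $0<h\le\Delta$. Let $\varphi:X\to[0,\infty)$ be convex and $\kappa(h)$-Lipschitz, with $\varphi(0)\le h$. Put*
$$\psi(u):=\min\{u,\omega(u/\kappa(h))\},\qquad f_i:=\alpha_i\,\psi\circ\varphi,\qquad g_i:=1,$$
*and take $M=\Omega=X$, $x_0=0$ and $\zeta_i(y)\in\partial\varphi(y)$. This problem is admissible. Every local weak $\alpha$-quasi-efficient solution $\overline x$ with $\phi(\overline x)\le\phi(0)$ satisfies $\varphi(\overline x)\le\varphi(0)$, and $\varphi$ has a subgradient of norm at most $1$ at $\overline x$.*

*Proof.* The function $\psi$ is concave and strictly increasing, and $\psi(0)=0$. Hence it is subadditive, and
$$|\psi(\varphi(x))-\psi(\varphi(y))|\le\psi(\kappa(h)\|x-y\|)\le\omega(\|x-y\|).$$
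This is (A2). Assumptions (A1) and (A3) are clear, and (A4) follows from the subgradient inequality.

By concavity of $\omega$, we have $\psi(u)=u$ on $[0,h]$. Since $\varphi(\overline x)\le\varphi(0)\le h$, every $z$ near $\overline x$ satisfies
$$\varphi(z)\ge\psi(\varphi(z))\ge\varphi(\overline x)-\|z-\overline x\|.$$
So $\overline x$ minimizes the convex function $\varphi+\|\cdot-\overline x\|$, and the sum rule applies. □

The second lemma gives a function that reveals one coordinate per call, while all its points with a small subgradient have a large tail.

**Lemma 4.3.** *Let $0<a\le\frac12\,4^{1-q}$, and let $N\ge0$ be an integer. There exist $n>N$, $\tau>0$ and convex functions $H_1,\dots,H_n=:H$ on $(\mathbb R^n,\|\cdot\|_q)$, with $H_s$ depending only on $x_1,\dots,x_s$, such that:*

(i) *$H$ is $3$-Lipschitz, $H\ge-1$ and $H(0)\le1$.*

(ii) *If $|x_t|\le\tau$ for all $t\ge s$, then $H=H_s$ near $x$.*

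(iii) *If $H$ has a subgradient at $x$ of $\ell_{q'}$-norm at most $a$, then*
$$\|(x_{N+1},\dots,x_n)\|_q\ge c_1a^{-1}\exp(-C_1aN^{1/q}),$$
*where $c_1,C_1>0$ depend only on $q$.*

*Proof.* **Construction.** Put
$$m:=\lfloor(4a)^{-q}\rfloor,\quad n:=N+m,\quad\eta:=an^{-1/q'},\quad\theta:=(q-1)4^{1-q},\quad u_0:=(4^{q-1}\eta)^{1/q}.$$
Then $\eta\le a\le\theta/2\le1/8$ and $u_0\le1$. Let $\nu(u):=\max\{u,u_0\}$, and define $U$ on $\mathbb R$ by
$$U(1)=1,\qquad U'(u)=1-\eta-(q-1)\eta\,\nu(u)^{-q}.$$
The function $U$ is convex, and $\frac12\le U'<1$. Hence $U(u)\ge u$ for $u\le1$. Integration also gives
$$U(u)\ge(1-\eta)u+\eta\,\nu(u)^{1-q},\tag{15}$$
with equality for $u\ge u_0$. Since $U'\le1-\theta$ on $[-1,0]$, the number $u_*:=U(-1)$ lies in $[-1+\theta,0]$.

For $w\in\mathbb R^n_+$ let $G_t(u):=U(\max\{u-w_t,-1\})$. This function maps $[u_*,1]$ into itself. Set
$$\Psi_s(w;u):=G_1\circ\dots\circ G_{s-1}(u),\qquad\Phi_s(w):=\Psi_s(w;u_*),\qquad\Phi(w):=\Psi_{n+1}(w;1),$$
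where $\Psi_1(w;u)=u$. Each $\Psi_s$ is convex in $(w,u)$ and nondecreasing in $u$. Write $w^{[s]}:=(w_1,\dots,w_{s-1},2,0,\dots,0)$. If $w_s=2$, then $G_s\equiv u_*$ on $[u_*,1]$. Therefore
$$\Phi(w^{[s]})=\Phi_s(w),\qquad\Phi(0)=1.\tag{16}$$

Let $P:=\{w\in\mathbb R^n_+:\|w\|_{q'}\le a\}$. For $w\in P$ and $u\in[u_*,1]$ we have $u-w_t>-1$. So $G_t(u)=U(u-w_t)$ is strictly increasing there, and $G_t(u_*)>u_*$. By compactness there is $\gamma>0$ such that $\Phi_{s+1}\ge\Phi_s+\gamma$ on $P$ for all $s<n$. Define
$$A_{s,w}(x):=-\Phi_s(w)-\langle w^{[s]},x\rangle,\qquad H_s(x):=\max\Big\{-1,\ \max_{j\le s,\ w\in P}A_{j,w}(x)\Big\}.$$
Property (i) is clear. Put $\tau:=\gamma/(2n+8)$. If $|x_t|\le\tau$ for $t\ge s$, then for $j>s$ and $w\in P$,
$$A_{j,w}(x)-A_{s,w}(x)\le-\gamma+(n+4)\tau=-\gamma/2 .$$
All these functions are $3$-Lipschitz, so (ii) follows.

**Reduction of (iii).** Let $-w\in\partial H(x)$ with $\|w\|_{q'}\le a$. By (16), $H$ is the maximum of a compact family of functions $-\Phi(w')-\langle w',\cdot\rangle$ with $w'\in\mathbb R^n_+$. The vector $w$ is a convex combination of those $w'$ that are active at $x$. Thus $w\in P$, and convexity of $\Phi$ gives $H(x)\le-\Phi(w)-\langle w,x\rangle$. Comparing with $H(x)\ge A_{s,w}(x)$, we obtain
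$$2x_s-\sum_{t\ge s}w_tx_t\ge\Phi(w)-\Phi_s(w).\tag{17}$$
Let $Y:=\|(x_{N+1},\dots,x_n)\|_q$. Choose $s>N$ with $|x_s|\le m^{-1/q}Y\le8aY$. The left side of (17) is then at most $17aY$.

Since $U(u)\ge u$ for $u\le1$, we have
$$G_s\circ\dots\circ G_n(1)\ge1-\sum_{t\ge s}w_t\ge1-am^{1/q}\ge\tfrac34 .$$
By monotonicity and convexity of $\Psi_s$, it follows that
$$17aY\ge\Psi_s(w;\tfrac34)-\Psi_s(w;\tfrac12)\ge\frac14\prod_{t=1}^{s-1}U'(v_t).\tag{18}$$
Here $v_{s-1}:=\frac12-w_{s-1}$ and $v_{t-1}:=U(v_t)-w_{t-1}$, with $w_0:=0$. All $v_t$ are at most $1$.

**Estimate of the product.** Let $V(u):=\int_u^1dy/\nu(y)$. It is decreasing, and nonnegative for $u\le1$. Its derivative takes values in $[-1/u_0,0]$ and is $u_0^{-2}$-Lipschitz. Hence
$$|V'(u+d)-V'(u)|\le u_0^{-1}\min\{1,|d|/u_0\}\le|d|^{q'-1}u_0^{-q'}.$$
Since $u_0^{q'}=4\eta^{q'-1}$, this yields
$$V(u+d)\le V(u)-\frac d{\nu(u)}+\frac{|d|^{q'}}{4\eta^{q'-1}}.\tag{19}$$

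Fix $t$, and put $\nu:=\nu(v_t)\le1$ and $E:=w_{t-1}^{q'}\eta^{1-q'}$. By (15), $v_{t-1}\ge v_t+d$, where $d:=\eta\nu^{1-q}-\eta\nu-w_{t-1}$. Young's inequality gives $w_{t-1}/\nu\le\frac12\eta\nu^{-q}+E$. Moreover,
$$|d|^{q'}\le\eta^{q'}\nu^{-q}+2\big(\eta^{q'}+w_{t-1}^{q'}\big).$$
Substituting into (19), we get
$$V(v_{t-1})-V(v_t)\le-\tfrac14\eta\,\nu(v_t)^{-q}+\tfrac32(\eta+E).$$
Now sum over $t$. We have $V(v_{s-1})\le V(\frac14)<2$, $V(v_0)\ge0$ and $\eta n=a^{q'}\eta^{1-q'}=an^{1/q}$. Therefore
$$\sum_{t=1}^{s-1}\eta\,\nu(v_t)^{-q}\le8+12an^{1/q}.$$
Since $U'\ge\frac12$, we have $-\log U'(v_t)\le2\eta+2(q-1)\eta\,\nu(v_t)^{-q}$. Finally, $an^{1/q}\le aN^{1/q}+\frac14$. Thus (18) implies (iii). □

*Proof of Theorem 4.1.* Fix $h\in(0,\Delta]$, and put
$$\kappa:=\kappa(h),\qquad a:=\frac3{\beta\kappa},\qquad\rho:=\frac{3h}{2\kappa}.$$
Lemma 4.3 applies if $\kappa_0:=6\cdot4^{q-1}/\beta$. Denote the right side of (iii) by $Y_0$, and decrease $\tau$ so that $n^{1/q}\tau\le Y_0/2$.

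For indices $k_1<\dots<k_n$ define
$$Jx:=\rho^{-1}\big(\langle e_{k_t},x\rangle\big)_{t\le n},\qquad\varphi(x):=\tfrac h2\big(1+H(Jx)\big).$$
Then $\|Jx\|_q\le\|x\|/\rho$, and $\varphi$ satisfies the hypotheses of Lemma 4.2. The oracle uses the subgradient $\frac h2J^*\zeta$, where $\zeta$ is the element of $\partial H(Jy)$ of least Euclidean norm.

We may assume that the method makes exactly $N$ queries $y_1,\dots,y_N$. Call its output $y_{N+1}$. We choose the indices by simulating the method, answering $y_s$ with $H_s$ in place of $H$. In this simulation the law of $y_s$ depends only on $k_1,\dots,k_{s-1}$. Since $\langle e_k,y_s\rangle\to0$ for every value of the seed, we can choose $k_s>k_{s-1}$ such that
$$\operatorname{Prob}\Big(\sup_{k\ge k_s}|\langle e_k,y_s\rangle|>\rho\tau\Big)\le\frac1{2(N+1)}\qquad(s\le N+1).$$
The remaining indices are chosen arbitrarily, in increasing order.

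With probability at least $\frac12$, none of these events occurs. In that case the simulation agrees with the true run, by (ii). Moreover, the last $n-N$ coordinates of $Jy_{N+1}$ have $\ell_q$-norm at most $Y_0/2$.

Let $\overline x$ be any local weak $\alpha$-quasi-efficient solution with $\phi(\overline x)\le\phi(0)$. By Lemma 4.2, the chain rule and (14), $H$ has a subgradient at $J\overline x$ of $\ell_{q'}$-norm at most $a$. By (iii),
$$\|\overline x-y_{N+1}\|\ge\frac{\rho Y_0}2=\frac{\beta c_1h}4\exp\Big(-\frac{3C_1N^{1/q}}{\beta\kappa(h)}\Big).$$
The method succeeds with probability at least $\frac23$, so $\delta$ is at least the right side. With $C:=4e/(\beta c_1)$ this reads
$$N^{1/q}\ge\frac{\beta}{3C_1}\,\kappa(h)\log\frac{eh}{C\delta}.$$
Taking the supremum over $h\in[C\delta,\Delta]$ completes the proof. □

Condition (14) holds with $q=2$ in infinite-dimensional Hilbert spaces. It holds with $q=\max\{2,r\}$ in $L_r[0,1]$: take disjointly supported functions if $r\ge2$, and multiples of the Rademacher functions if $1<r<2$. Theorems 3.1 and 4.1 therefore give the following.

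**Corollary 4.4.** *Let $X$ be an infinite-dimensional Hilbert space and $q=2$, or let $X=L_r[0,1]$ with $1<r<\infty$ and $q=\max\{2,r\}$. There are $c,C>0$, depending only on $X$, such that*
$$c\,W(C\delta)^q\le N_X(\delta)\le C\,W(\delta/C)^q$$
*for every modulus $\omega$ with $\kappa(\Delta)\ge C$ and all $0<\delta\le\Delta/C$. The lower bound also holds for randomized methods.*

**Example 4.5.** Under the hypotheses of Corollary 4.4, computing $W$ gives the following orders.

(a) If $\omega(t)=\Lambda t$, then $N_X(\delta)\asymp\big(\Lambda\log(\Delta/\delta)\big)^q$. For $L_i$-Lipschitz ratios one can take $\Lambda=\max_iL_i/\alpha_i$.

(b) If $\omega(t)\asymp t\log^b(1/t)$ near $0$, with $b>0$, then $N_X(\delta)\asymp\log^{q(b+1)}(1/\delta)$ as $\delta\to0$. The constants here depend on $\omega$ and $\Delta$.

(c) If $\omega(t)=\Lambda t^\gamma$ with $0<\gamma<1$, then $N_X(\delta)\asymp(\Lambda/\delta^{1-\gamma})^{q/\gamma}$. The constants depend only on $X$ and $\gamma$, so the initial gap plays no role.

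## 5. A characterization of superreflexive spaces

We use two classical theorems. By Pisier [20], a superreflexive space has an equivalent norm satisfying (2) for some $q$ and $K$. By James [10], if $X$ is not superreflexive, then for every $n$ there are $z_1,\dots,z_n$ in the unit ball of $X$ and $\xi_1,\dots,\xi_n$ in the unit ball of $X^*$ with
$$\langle\xi_j,z_k\rangle=\tfrac12\quad(j\le k),\qquad\langle\xi_j,z_k\rangle=0\quad(j>k).\tag{20}$$

**Theorem 5.1.** *Let $X$ be a Banach space, $\kappa(\Delta)\ge50$ and $0<\delta\le\Delta/3200$. Then $N_X(\delta)$ is finite if and only if $X$ is superreflexive. In that case $N_X(\delta)\le C\,W(\delta/C)^q$, where $C$ and $q$ depend only on $X$.*

*Proof.* Let $X$ be superreflexive. Take a $q$-uniformly convex norm with $|x|\le\|x\|\le b|x|$. An admissible problem is admissible for $|\cdot|$ with the modulus $\omega(b\,\cdot)$, which multiplies $\kappa$ by $b$. Weak $\alpha$-quasi-efficiency for $|\cdot|$ implies the same property for $\|\cdot\|$. It remains to apply Theorem 3.1 with $\delta/b$ in place of $\delta$.

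Now let $X$ be non-superreflexive, and consider a deterministic method making $N$ calls. Put $\eta:=1/(32(N+1))$, and take a system (20) with $n$ large in terms of $N$. We apply Lemma 4.2 with $h=\Delta$ to
$$\varphi(x):=\tfrac\Delta4\big(3+H(100x/\Delta)\big),\qquad H(u):=\max\big\{2\|u\|-3,\ \max_tA_t(u)\big\},$$
where the affine functions $A_t$ are constructed during the run.

Let $u_1,\dots,u_{N+1}$ be the queries and the output, multiplied by $100/\Delta$. We maintain a set of indices $I$, initially $\{1,\dots,n\}$. If $\|u_t\|\ge4$, we define no $A_t$ and leave $I$ unchanged.

If $\|u_t\|<4$, the pigeonhole principle gives a subset $I'\subset I$, of size at least $|I|/\lceil8/\eta\rceil$, on which $\langle\xi_j,u_t\rangle$ varies by at most $\eta$. Let $j_t$ be a median of $I'$. Put $s_t:=1$ if $\langle\xi_{j_t},u_t\rangle\ge\frac14$, and $s_t:=-1$ otherwise. Define
$$A_t(u):=s_t\big(\langle\xi_{j_t},u\rangle-\tfrac14\big)-2t\eta .$$
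Replace $I$ by $\{k\in I':k<j_t\}$ if $s_t=1$, and by $\{k\in I':k>j_t\}$ if $s_t=-1$. For $n$ large enough, $I$ never becomes empty.

Each query is answered using the functions defined so far, with a fixed rule for choosing a subgradient. These replies agree with the final $H$. Indeed, if $\|u_t\|\ge4$, then $2\|u_t\|-3$ strictly exceeds every $A_{t'}(u_t)$. If $\|u_t\|<4$ and $t'>t$, then $j_{t'}$ belongs to the set $I'$ of step $t$, so $A_{t'}(u_t)\le A_t(u_t)-\eta$.

The function $H$ is convex and $2$-Lipschitz, with $H\ge-3$ and $H(0)\le\frac14$. Hence $\varphi$ is nonnegative and $50$-Lipschitz, and $\varphi(0)\le\Delta$, as Lemma 4.2 requires. By construction $H(u_{N+1})\ge-\frac1{16}$. By (20), $H(z_k)\le-\frac14$ for every $k$ in the final set $I$.

Suppose that the output is a $\delta$-approximation. By Lemma 4.2, there is $\overline u$ with $\|\overline u-u_{N+1}\|\le\frac1{32}$ and $H(\overline u)\le\frac14$, at which $H$ has a subgradient of norm at most $\frac1{25}$. Then $H(\overline u)\ge-\frac18$. Also $\|\overline u\|\le2$, because $2\|\overline u\|-3\le\frac14$. Consequently
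$$-\tfrac14\ge H(z_k)\ge-\tfrac18-\tfrac3{25}>-\tfrac14,$$
a contradiction. □

## 6. Conclusions

For quasiconvex ratios with a given concave modulus of continuity on a known closed convex set, the cost of approaching a weak quasi-efficient solution no worse than the starting point is governed by the quantity $W$ in (1). Under the size conditions of Corollary 4.4, the upper and lower bounds match in infinite-dimensional Hilbert spaces and in $L_r$, up to constant factors in $N$ and $\delta$. Under those of Theorem 5.1, the superreflexive spaces are exactly the spaces in which a deterministic method has a finite bound. The estimates do not depend on the number of objectives.

These results count oracle calls only. The arithmetic cost of the projections in Section 3 is not estimated, and the exact order in an arbitrary superreflexive space is not determined here.
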